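# Local Stochastic Gradient Descent Ascent: Convergence Analysis with a Single Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Mahdavi proved that local stochastic gradient descent ascent (local SGDA) solves strongly-convex-strongly-concave problems with linear speedup and few communication rounds. Their proof uses five lemmas and treats homogeneous and heterogeneous data separately. We derive both cases from one scalar recursion. The idea is to add to each local model an explicit shift whose average over the clients is zero. The shifted models contract one client at a time, and averaging cannot increase their mean squared error, so the deviation between local and global models is never estimated. The algorithm, assumptions and parameter choices are unchanged, and all constants are explicit. A small variation removes the logarithm from the homogeneous communication count, which Deng and Mahdavi left open.

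## 1 Introduction

This paper concerns the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}}\ F(x,y),\qquad F=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where client $i$ can only query stochastic gradients of its own function $f_i$. In local SGDA each client takes $T$ descent ascent steps, and the models are averaged after every $\tau$ of them. The data are *homogeneous* if $f_1=\dots=f_n$, and *heterogeneous* in general.

The main result of Deng and Mahdavi [2, Theorems 4.1 and 4.2] covers smooth strongly-convex-strongly-concave functions. It gives mean squared error $\tilde O(1/(nT))$ with $n\log T$ communication rounds for homogeneous data, and $O(1/(nT))$ with $\sqrt{nT}$ rounds for heterogeneous data.

Most of their proof goes into bounding how far the local models stray from their average. For homogeneous data they use a block matrix recursion. For heterogeneous data the deviation and the optimization error depend on each other, and two weighted summation lemmas are needed to close the loop. This leads us to ask: ***can the theorem be proved without bounding the deviation at all?***

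We show that it can. Lemma A.1 gives one closed recursion for both settings, and each rate follows from it in a few lines. The bounds, listed in Table 1, also improve in two places. An exponential factor disappears from the homogeneous constant, and one noise term in the heterogeneous bound drops to lower order. The separate nonconvex results of [2] are not treated here.

| Setting | Result | Comm. rounds | Leading term in $T$ |
|---|---|---|---|
| Homogeneous | Theorem 4.1 | $n\log T$ | $O\big(\kappa^2\sigma^2\log T/(\mu^2nT)\big)$ |
| Heterogeneous | Theorem 4.2 | $\sqrt{nT}$ | $O\big((\sigma^2+\kappa^2\Delta)/(\mu^2nT)\big)$ |
| Homogeneous | Proposition 4.3 | $n$ | $O\big(\kappa^2\sigma^2/(\mu^2nT)\big)$ |

*Table 1: Mean squared distance of the final average to the saddle point. The notation is defined in Section 4.*

## 2 Prior Art

**Distributed minimax optimization.** The closest work to [2] is by Hou et al. [5], who study the same local update with random synchronization times and a uniform bound on the dissimilarity of the clients' gradients. Beznosikov et al. [1] analyze a local extragradient method, also under a uniform bound. The theorem of [2] measures heterogeneity only at the saddle point, so it does not follow from these results. Zhang et al. [15] allow arbitrary heterogeneity by adding control variates to the algorithm. Dvinskikh et al. [3] avoid deviation estimates for local extragradient when all clients share one affine operator.

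**Local SGD.** The standard analysis pairs a recursion for the average with a bound on the deviation [6, 12, 14]. When heterogeneity is not uniformly bounded, a third step absorbs each estimate into the other. This is the plan of [2], and it remains in use in recent work such as [10]. For homogeneous minimization, Spiridonoff et al. [11] obtain linear speedup with $O(n)$ rounds by letting the synchronization gaps grow.

**Auxiliary sequences.** The deterministic part of our shift adapts the *limit points* that Mishchenko, Khaled and Richtárik introduced for random reshuffling [8]. Their federated extension [9] also treats averaging as a projection in a product space. Moving accumulated errors into a virtual iterate is familiar from error feedback [13], and Malinovsky et al. [7] use contractivity of local maps. What we add is a shift containing both the local gradient at the solution and the noise *centered across clients*. This centering gives linear speedup without a separate recursion for the average.

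## 3 Local SGDA

Write $z=(x,y)$ and

$$G_i(z)=\big(\nabla_xf_i(x,y),\,-\nabla_yf_i(x,y)\big).$$

All clients start from a common point $z^0$. At iteration $t$, client $i$ observes $G_i(z_i^t)+\varepsilon_i^t$, where $\varepsilon_i^t$ is its sampling error. With the same step size $\eta_t$ for both variables, Algorithm 1 of [2] reads

$$\hat z_i^{t+1}=z_i^t-\eta_t\big(G_i(z_i^t)+\varepsilon_i^t\big),\qquad
z_i^{t+1}=\begin{cases}\frac1n\sum_k\hat z_k^{t+1}&\text{if }\tau\mid t+1,\\[2pt] \hat z_i^{t+1}&\text{otherwise.}\end{cases} \tag{2}$$

We set $z^t=\frac1n\sum_iz_i^t$ and $\bar\varepsilon^t=\frac1n\sum_i\varepsilon_i^t$. Norms are Euclidean and logarithms are natural.

## 4 Strongly-Convex-Strongly-Concave Case

We work under the hypotheses of [2].

**Assumption 1 (Strong convexity and concavity).** Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$.

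**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** Given the history before iteration $t$, the errors $\varepsilon_1^t,\dots,\varepsilon_n^t$ are independent with mean zero. The $x$-block and the $y$-block of each error have conditional second moment at most $\sigma^2$.

Let $z^*$ be the unique saddle point of $F$, so that $\sum_iG_i(z^*)=0$. Put $\kappa=L/\mu\ge1$ and $R=\|z^0-z^*\|$.

**Definition 1 (Heterogeneity at the optimum).** Let $\Delta=\frac1n\sum_i\|G_i(z^*)\|^2$.

This is the quantity $\Delta_x+\Delta_y$ of [2]. It vanishes for homogeneous data.

**Main techniques.** Two terms push client $i$ away from $z^*$: the bias $G_i(z^*)$ and the noise $\varepsilon_i^t$. Only the part $\bar\varepsilon^t$ of their sum survives averaging. In the analysis we therefore add the remaining part back to the local model as it accumulates. This leaves the average model unchanged, and it lets every client behave as if it had no bias and only the averaged noise. The price is that gradients are evaluated at a displaced point. The displacement is a deterministic vector plus a martingale, so its size can be read off directly.

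### 4.1 Convergence in homogeneous setting

**Theorem 4.1.** *Let Assumptions 1–3 hold with homogeneous data. Let $T\ge2$ satisfy $T\ge4\kappa^2\log T$, and take $\eta_t=\frac{4\log T}{\mu T}$ and $\tau\le\frac{T}{n\log T}$. Then*

$$\mathbb E\|z^T-z^*\|^2\le\frac{R^2}{T^2}+\frac{16\sigma^2\log T}{\mu^2nT}+\frac{128\kappa^2\sigma^2\log T}{\mu^2nT}.$$

The proof is in Appendix A.3. This is Theorem 4.1 of [2], without the factor $\exp(8(\kappa-1)/n)$ that the original proof absorbs into $\tilde O(\cdot)$.

The lower bound on $T$ is implicit in [2], whose Lemma A.1 uses $8\eta^2L^2\le\mu\eta/4$, that is, $T\ge128\kappa^2\log T$. Appendix C shows that some such condition is necessary.

### 4.2 Convergence in heterogeneous setting

**Theorem 4.2.** *Let Assumptions 1–3 hold, and take $\eta_t=\frac{8}{\mu(t+a)}$ with $a\ge\max\{8\kappa^2,\tau\}$. Then for every $T\ge1$,*

$$\mathbb E\|z^T-z^*\|^2\le\frac{a^3R^2}{T^3}+\frac{128\sigma^2}{\mu^2nT}+\frac{4096\kappa^2(\tau^2\Delta+2\tau\sigma^2)}{\mu^2T^2}. \tag{3}$$

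*In particular, if $\tau\le\sqrt{T/n}$, then*

$$\mathbb E\|z^T-z^*\|^2=O\left(\frac{a^3R^2}{T^3}+\frac{\sigma^2}{\mu^2nT}+\frac{\kappa^2\Delta}{\mu^2nT}+\frac{\kappa^2\sigma^2}{\mu^2nT}\right). \tag{4}$$

The proof is in Appendix A.4. The choices of [2], namely $\tau=\sqrt{T/n}$ and $a=2048\kappa^2\tau$, are admissible and give their Theorem 4.2. For this $\tau$, bound (3) shows that the $\kappa^2\sigma^2$ term in fact decays as $T^{-3/2}$.

The statement in [2] has $\mu$ in place of $\mu^2$ in the last two terms of (4). The two forms agree if $O(\cdot)$ may depend on $\mu$. With absolute constants, $\mu^2$ is what the computation in [2] yields, and the printed form is false (Appendix C).

Deng and Mahdavi ask whether the logarithm can be removed from the $n\log T$ rounds of Theorem 4.1. Our argument does this with decreasing step sizes.

**Proposition 4.3.** *Bound (3) holds for every $a\ge8\kappa^2$, even if $a<\tau$. In particular, for homogeneous data, $a=8\kappa^2$ and $T=n\tau$, that is, with $n$ equally spaced rounds,*

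$$\mathbb E\|z^T-z^*\|^2\le\frac{512\kappa^6R^2}{T^3}+\frac{(128+8192\kappa^2)\sigma^2}{\mu^2nT}.$$

The proof is in Appendix B. It is not needed for the two theorems.

## 5 Conclusions and Path Forward

After a zero-mean shift of the local models, the strongly-convex-strongly-concave analysis of local SGDA reduces to one perturbed contraction. The proof uses only strong monotonicity and Lipschitz continuity of the maps $G_i$, so it applies equally to distributed strongly monotone equations. Whether a similar shift shortens the nonconvex analyses, where no contraction is available, remains to be seen.

# Appendix

Appendix A contains the complete proof of both theorems. Appendix B proves Proposition 4.3, and Appendix C justifies our two remarks on the statements in [2]. We translate coordinates so that $z^*=0$.

## A Strongly-Convex-Strongly-Concave Setting

### A.1 Overview of proof techniques

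We first recall the classical contraction property of a descent ascent step (see, e.g., [4]). For $z=(x,y)$ and $z'=(x',y')$, Assumption 1 gives

$$f_i(x',y)-f_i(x,y')\ge\langle G_i(z),z'-z\rangle+\tfrac\mu2\|z-z'\|^2.$$

Exchanging $z$ and $z'$ and adding yields $\langle G_i(z)-G_i(z'),z-z'\rangle\ge\mu\|z-z'\|^2$. Since $G_i$ is $L$-Lipschitz, for $0<\eta\le\mu/L^2$ and every $u$ we get

$$\|u-\eta(G_i(u)-G_i(0))\|^2\le(1-2\mu\eta+\eta^2L^2)\|u\|^2\le\big(1-\tfrac{\mu\eta}2\big)^2\|u\|^2. \tag{5}$$

Let $r=\tau\lfloor t/\tau\rfloor$ be the last synchronization time up to $t$. Define the shift, the shifted model and its mean squared error by

$$h_i^t=\sum_{j=r}^{t-1}\eta_j\big(G_i(0)+\varepsilon_i^j-\bar\varepsilon^j\big),\qquad u_i^t=z_i^t+h_i^t,\qquad V_t=\frac1n\sum_i\mathbb E\|u_i^t\|^2.$$

The shifts vanish at synchronization times, and $\sum_ih_i^t=0$ for all $t$. Hence $z^t$ is the average of the $u_i^t$, which gives

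$$V_0=R^2,\qquad \mathbb E\|z^t\|^2\le V_t.$$

It therefore suffices to bound $V_T$.

### A.2 Proof of the technical lemma

**Lemma A.1.** *Let the step sizes be deterministic, positive, nonincreasing and at most $\mu/L^2$. Put $p_t=\mu\eta_t/2$ and $Q=\tau^2\Delta+2\tau\sigma^2$. Then*

$$V_{t+1}\le(1-p_t)V_t+4\kappa^2p_t\,\eta_r^2Q+\frac{2\eta_t^2\sigma^2}{n}.$$

*Proof.* Set $v_i=u_i^t-\eta_t\big(G_i(z_i^t)-G_i(0)\big)$. If $\tau\nmid t+1$, then (2) gives $u_i^{t+1}=v_i-\eta_t\bar\varepsilon^t$. If $\tau\mid t+1$, then $u_i^{t+1}=z^{t+1}$ is the average of these same $n$ vectors, because the $h_i^t$ and the $G_i(0)$ each sum to zero. Averaging does not increase the mean squared norm. Moreover, the history before iteration $t$ determines $v_i$, and given that history $\bar\varepsilon^t$ has mean zero and second moment at most $2\sigma^2/n$. So in both cases

$$V_{t+1}\le\frac1n\sum_i\mathbb E\|v_i\|^2+\frac{2\eta_t^2\sigma^2}{n}. \tag{6}$$

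Replacing $G_i(z_i^t)$ by $G_i(u_i^t)$ changes $v_i$ by at most $\eta_tL\|h_i^t\|=2\kappa p_t\|h_i^t\|$. Thus (5) gives $\|v_i\|\le(1-p_t)\|u_i^t\|+p_t\cdot2\kappa\|h_i^t\|$. Since $0<p_t\le\frac12$, convexity of the square yields

$$\|v_i\|^2\le(1-p_t)\|u_i^t\|^2+4\kappa^2p_t\|h_i^t\|^2. \tag{7}$$

Finally, the vectors $\varepsilon_i^j-\bar\varepsilon^j$ are martingale differences in $j$, and $\sum_i\|\varepsilon_i^j-\bar\varepsilon^j\|^2\le\sum_i\|\varepsilon_i^j\|^2$. Therefore

$$\frac1n\sum_i\mathbb E\|h_i^t\|^2\le\Big(\sum_{j=r}^{t-1}\eta_j\Big)^2\Delta+2\sigma^2\sum_{j=r}^{t-1}\eta_j^2\le\eta_r^2Q. \tag{8}$$

Substituting (7) and (8) into (6) proves the lemma. ∎

### A.3 Proof of Theorem 4.1

The step size $\eta$ is constant, and $T\ge4\kappa^2\log T$ says that $\eta\le\mu/L^2$. Also $p=2\log T/T$ and $Q=2\tau\sigma^2$. Iterating Lemma A.1 and using $\sum_{k\ge0}(1-p)^k=1/p$, we get

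$$V_T\le e^{-pT}R^2+\frac{4\eta\sigma^2}{\mu n}+8\kappa^2\eta^2\tau\sigma^2.$$

Inserting $\eta=4\log T/(\mu T)$ and $\tau\le T/(n\log T)$ gives the three stated terms. ∎

### A.4 Proof of Theorem 4.2

The condition $a\ge8\kappa^2$ gives $\eta_t\le\mu/L^2$, and $a\ge\tau$ gives $\eta_r\le2\eta_t$. With $m=t+a$, Lemma A.1 yields

$$V_{t+1}\le\Big(1-\frac4m\Big)V_t+\frac A{m^2}+\frac B{m^3},\qquad A=\frac{128\sigma^2}{\mu^2n},\quad B=\frac{4096\kappa^2Q}{\mu^2}.$$

Since $m^2(m-4)\le(m-1)^3$, multiplying by $m^3$ gives

$$m^3V_{t+1}\le(m-1)^3V_t+Am+B.$$

Sum over $t=0,\dots,T-1$ and write $M=T+a-1\ge T$. The sum telescopes to

$$V_T\le\frac{(a-1)^3R^2+ATM+BT}{M^3}\le\frac{a^3R^2}{T^3}+\frac AT+\frac B{T^2},$$

which is (3). If $\tau^2\le T/n$, then $Q\le(\Delta+2\sigma^2)T/n$, and (4) follows. ∎

## B Proof of Proposition 4.3

The hypothesis $a\ge\tau$ was used only to bound the right side of (8) by $4\eta_t^2Q$. We obtain that bound without it by damping the shift. In the definition of $h_i^t$, replace the weight $\eta_j$ by

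$$c_{j,t}=\eta_j\prod_{k=j+1}^{t-1}(1-\mu\eta_k).$$

For $k\ge1$ we have $0\le(1-\mu\eta_k)\eta_{k-1}\le\eta_k$. Hence $0\le c_{j,t}\le\eta_{t-1}\le2\eta_t$, and the computation in (8) now gives $4\eta_t^2Q$.

The new shifts still sum to zero, so (6) holds with $v_i$ replaced by $v_i-\mu\eta_th_i^t$. This vector differs from $u_i^t-\eta_t(G_i(u_i^t)-G_i(0))$ by $\eta_t\big(G_i(u_i^t)-G_i(z_i^t)-\mu h_i^t\big)$. Strong monotonicity and smoothness give

$$\|G_i(u_i^t)-G_i(z_i^t)-\mu h_i^t\|^2\le(L^2-2\mu^2+\mu^2)\|h_i^t\|^2\le L^2\|h_i^t\|^2.$$

So (7) also holds, and the calculation in Appendix A.4 proves (3). The second claim is the case $\Delta=0$, $a=8\kappa^2$, $\tau=T/n$. ∎

## C Two Remarks on the Original Statements

**The lower bound on $T$.** Let every client hold $\frac\mu2x^2+\sqrt{L^2-\mu^2}\,xy-\frac\mu2y^2$, with exact gradients. Each step multiplies $\|z^t\|^2$ by exactly $1-2\mu\eta+\eta^2L^2$. For the step size of Theorem 4.1, this factor is at least $1$ whenever $T\le2\kappa^2\log T$, so the method makes no progress.

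**The power of $\mu$.** In the last display of the proof of Theorem 4.2 in [2], the leading heterogeneity term is a constant multiple of

$$\frac1{\mu(T+a)^3}\cdot\frac{\tau^2L^2}{\mu}\cdot\frac{T\Delta}{\mu^2}=\frac{\kappa^2\tau^2T\Delta}{\mu^2(T+a)^3}.$$

The accompanying noise term has the same form. One factor of $\mu$ is dropped in the final simplification there.

To see that this factor is needed, take $n=2$ and

$$f_1=\tfrac12x^2+x-\tfrac12y^2,\qquad f_2=x^2-x-\tfrac12y^2.$$

Use exact gradients, start at $z^0=z^*=0$, and choose any $\tau\ge2$ with $T=2\tau^2$ and the step sizes of [2]. For a given round, let $\alpha_k=\prod_t(1-k\eta_t)$, where $t$ runs over that round. The round maps the common value $x$ to

$$\tfrac12(\alpha_1+\alpha_2)\,x-\tfrac14(\alpha_0-2\alpha_1+\alpha_2).$$

On $[0,2]$, the function $k\mapsto\alpha_k$ is a product of at least two positive, strictly decreasing affine functions, so it is strictly convex. The second difference is therefore positive, and the final iterate has $x<0$.

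Now multiply both functions by $c>0$. The iterates, $\kappa$ and $a$ do not change, and $R=\sigma=0$. But $\kappa^2\Delta/(\mu nT)$ is multiplied by $c$. Letting $c\to0$ shows that (4) cannot hold with absolute constants if $\mu^2$ is replaced by $\mu$ in its last two terms.
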